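\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\def\<#1,#2>{\langle #1, #2\rangle}
\DeclareMathOperator{\ext}{ext}

\title[An elementary proof of the minimax representation]{An elementary proof of the minimax representation of positively homogeneous nonexpansive functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Akian, Gaubert and Hochart proved that the minimax of linear forms dominated by a weak
  Minkowski norm are exactly the positively homogeneous functions that are nonexpansive for
  this norm. We give a short proof of their theorem, including its assertion on extreme points.
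  It consists of the Hahn-Banach construction, applied to the given norm with the largest
  admissible value chosen at each step, and of a distinction between two cases.
  It uses no auxiliary convex function, no compactness, and neither the Krein-Milman theorem
  nor a minimax theorem. We recover the representation of the Shapley operators of recursive games.
\end{abstract}

\maketitle

\section{Introduction}

In a zero-sum stochastic game with perfect information, $n$ states and no running payment, the
value is propagated from one stage to the next by a {\em Shapley operator} of the form
\begin{equation}
  \label{eq:Shapley}
  F_i(x) = \min_{a \in A_i} \; \max_{b \in B_{i,a}} \; \<b,x> \enspace ,
  \quad x \in \R^n, \enspace 1 \leq i \leq n \enspace ,
\end{equation}
where each $B_{i,a}$ is a set of stochastic vectors. Such an operator is monotone, commutes with
the addition of constants, and is positively homogeneous. Kolokoltsov~\cite{Kol92} showed that
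every operator with the first two properties comes from a game, possibly with running payments.
Akian, Gaubert and Hochart~\cite{AGH18} showed that the third property allows one to dispense with
these payments. They deduced this from their main theorem~\cite[Th.~3.10]{AGH18}: if $q$ is a
continuous weak Minkowski norm on a topological vector space $V$, then the positively homogeneous
functions $f$ that are nonexpansive for $q$ are characterized by the identity
\[
  f(x) = \min_{y \in V} \; \max_{p \in P_y} \; \<p,x> \enspace ,
\]
where $P_y$ consists of the linear forms $p \leq q$ such that $\<p,y> \leq f(y)$. In addition,
$P_y$ can be replaced by the weak* closure of the set of its extreme points.

The original proof goes through the auxiliary functions
\begin{equation}
  \label{eq:gy}
  g_y(x) = \inf_{t > 0} \, \{ q(x-ty) + t f(y) \} \enspace .
\end{equation}
These are shown to be convex, by means of perspective and marginal functions, and then to be
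continuous. The Hahn-Banach and Tychonoff theorems make $g_y$ the support function of a weak*
compact set, which is next identified with $P_y$. Extreme points are handled by the Krein-Milman
theorem. For risk measures on $L^\infty$, Jia, Xia and Zhao~\cite[Th.~3.4, Rem.~3.5]{JXZ20} obtained
the same formula by exchanging the infimum over $t$ with a maximum over probability measures. Their
computation is brief, but it relies on a minimax theorem and on weak* compactness, and it does not
address extreme points. Related representations appear in nonsmooth analysis, see
Castellani~\cite{Cas00} and Gorokhovik and Trafimovich~\cite{GT17}, and in decision theory,
see Chandrasekher, Frick, Iijima and Le~Yaouanq~\cite{CFIL22}.

In this note, we prove the full theorem (Theorem~\ref{thm:Main}) by constructing an optimal linear
form directly. We first maximize $\<p,x>$ while ignoring the constraint $\<p,y> \leq f(y)$. If the
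resulting form satisfies the constraint, we are done. If it does not, we start again from
$\<p,y> = f(y)$, and the rejected form supplies the one inequality that is not given by
nonexpansiveness. Both forms come from the textbook proof of the Hahn-Banach theorem for $q$ itself,
which yields an extreme point when the largest value is always chosen (Lemma~\ref{lem:Extension}).
That lemma is classical, and the contribution here is the two-case argument. We include a proof of
the lemma, so that the only outside result we use is the well-ordering theorem.

\section{Preliminary results}

Let $V$ be a real vector space, $V^*$ the space of all its linear forms, and $\<\cdot,\cdot>$ the
pairing between them. A function $h : V \to \R$ is {\em positively homogeneous} if $h(tx) = t h(x)$
for all $t \geq 0$ and $x \in V$. We fix a {\em weak Minkowski norm} $q : V \to \R$, that is, a
positively homogeneous function which is convex or, equivalently, subadditive. We call $h$
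{\em nonexpansive} if
\[
  h(x) \leq h(y) + q(x-y) \enspace , \quad \forall x,y \in V \enspace .
\]
Let $\cN$ be the set of positively homogeneous nonexpansive functions. Every $h \in \cN$ vanishes
at $0$, so that
\begin{equation}
  \label{eq:Bounds}
  -q(-x) \leq h(x) \leq q(x) \enspace , \quad \forall x \in V \enspace .
\end{equation}
A linear form on a subspace of $V$ is {\em dominated} if it is at most $q$ on this subspace. The
dominated forms on $V$ are exactly the linear members of $\cN$. They make up the convex set
\[
  P := \{ p \in V^* \mid \<p,x> \leq q(x), \enspace \forall x \in V \} \subset \cN \enspace .
\]
We write $\ext C$ for the set of extreme points of a convex set $C$.

\section{Representation theorem}

\subsection{Extreme extensions of linear forms}

The proof of the next lemma is the usual proof of the Hahn-Banach theorem, with one observation
added at the end. For more general results on extreme extensions, see Luschgy and
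Thomsen~\cite{LT83} and the references therein.

\begin{lemma}
  \label{lem:Extension}
  Let $\ell$ be a dominated linear form on a subspace $W$ of $V$, and let $x \in V$. Then the set
  $E$ of forms in $P$ that extend $\ell$ has an extreme point $p$ such that
  \begin{equation}
    \label{eq:Extension}
    \<p,x> = \inf_{w \in W} \, \{ q(x-w) + \<\ell,w> \} \enspace .
  \end{equation}
\end{lemma}

\begin{proof}
  Given a dominated form $p$ on a subspace $U$ and a vector $z \in V$, put
  $c := \inf_{u \in U} \{ q(z-u) + \<p,u> \}$. No dominated extension of $p$ can exceed $c$ at $z$.
  Since $\<p,v> - \<p,u> \leq q(v-z) + q(z-u)$ for all $u,v \in U$, the number $c$ is finite and
  \[
    c - \<p,v> \leq q(z-v) \enspace , \qquad \<p,v> - c \leq q(v-z) \enspace ,
    \quad \forall v \in U \enspace .
  \]
  If $z \in U$, then $v=z$ gives $\<p,z> = c$. If $z \notin U$, these inequalities, multiplied by
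  positive scalars, show that setting $\<p,z> := c$ extends $p$ to a dominated form on $U + \R z$.

  Well-order $V$ with $x$ first. Starting from $\ell$, apply this step to each $z$ in turn, taking
  unions at limit stages, so that $U$ is the span of $W$ and of the predecessors of $z$. We obtain a
  form $p \in E$ satisfying~\eqref{eq:Extension}. If $p$ were the midpoint of two distinct forms of
  $E$, consider the first $z$ at which they differ. Both agree with $p$ on the corresponding
  subspace $U$, and one of them exceeds $\<p,z> = c$ at $z$, which is impossible.
\end{proof}

\subsection{The minimax formula}

We can now prove the theorem of Akian, Gaubert and Hochart.

\begin{theorem}
  \label{thm:Main}
  Let $f : V \to \R$ and, for $y \in V$, let $P_y := \{ p \in P \mid \<p,y> \leq f(y) \}$.
  Then $f$ is positively homogeneous and nonexpansive if, and only if,
  \begin{equation}
    \label{eq:Main}
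    f(x) = \min_{y \in V} \; \max_{p \in P_y} \; \<p,x> \enspace , \quad \forall x \in V \enspace .
  \end{equation}
  In this case, each maximum is attained at an extreme point of $P_y$. In particular, $P_y$ may be
  replaced in~\eqref{eq:Main} by $\ext P_y$ or by the weak* closure of $\ext P_y$.
\end{theorem}

\begin{proof}
  Positive homogeneity and nonexpansiveness pass to pointwise maxima and minima. As $P \subset \cN$,
  formula~\eqref{eq:Main} implies that $f \in \cN$.

  Conversely, let $f \in \cN$ and $x,y \in V$. It suffices to find $p \in \ext P_y$ such that
  \begin{equation}
    \label{eq:Claim}
    h(x) \leq \<p,x> \quad \text{for every } h \in \cN \text{ with } h(y) \leq f(y) \enspace .
  \end{equation}
  Indeed, taking $h \in P_y$ shows that $p$ attains the maximum in~\eqref{eq:Main}, and taking $h=f$
  shows that this maximum is at least $f(x)$. When $y=x$, it is at most $f(x)$ by definition of
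  $P_x$. Finally, $P_y$ is an intersection of weak* closed half-spaces, so it contains the closure
  of $\ext P_y$.

  Lemma~\ref{lem:Extension} with $W=\{0\}$ gives $p_0 \in \ext P$ such that $\<p_0,x> = q(x)$.

  {\em Case 1: $\<p_0,y> \leq f(y)$.} Then $p_0$ lies in the subset $P_y$ of $P$, hence in
  $\ext P_y$, and $p = p_0$ satisfies~\eqref{eq:Claim} by~\eqref{eq:Bounds}.

  {\em Case 2: $\<p_0,y> > f(y)$.} Then $y \neq 0$, and by~\eqref{eq:Bounds} the form
  $ty \mapsto t f(y)$ is dominated on $W = \R y$. Its extensions in $P$ make up the face of $P_y$ on
  which the constraint $\<p,y> \leq f(y)$ is an equality. Lemma~\ref{lem:Extension} gives an extreme
  point $p$ of this face, hence of $P_y$, such that
  \[
    \<p,x> = \inf_{t \in \R} \, \{ q(x-ty) + t f(y) \} \enspace .
  \]
  For $h$ as in~\eqref{eq:Claim}, we have
  \begin{align*}
    q(x-ty) + t f(y) & \geq q(x-ty) + h(ty) \geq h(x) && \text{if } t \geq 0 \enspace , \\
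    q(x-ty) + t f(y) & \geq \<p_0,x-ty> + t \<p_0,y> = q(x) \geq h(x) && \text{if } t < 0 \enspace .
  \end{align*}
  This proves~\eqref{eq:Claim}.
\end{proof}

\begin{remark}
  If $V$ is a topological vector space and $q$ is continuous, then every $p \in P$ is continuous,
  by~\eqref{eq:Bounds}. Thus Theorem~\ref{thm:Main} contains~\cite[Th.~3.10]{AGH18}, with no Hausdorff
  or local convexity assumption. That the closure of $\ext P_y$ is unnecessary could also be deduced
  from compactness and Bauer's maximum principle. Here it comes with the construction.
\end{remark}

\begin{remark}
  For $h=f$, the estimate for $t \geq 0$ is the bound $f \leq g_y$ of~\cite{AGH18}. The infimum
  in~\eqref{eq:gy} is over a half-line, and to realize it by a linear form one shows there that $g_y$
  is a new weak Minkowski norm. The infimum over the whole line is realized at once by a Hahn-Banach
  step for $q$, and $p_0$ takes care of the negative values of $t$. Case~1 cannot be omitted: if
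  $f=q$ is the maximum of the coordinates on $\R^2$, $x=(0,1)$ and $y=(1,0)$, then the only $p \in P$
  with $\<p,y> = f(y)$ has $\<p,x> = 0 < f(x)$.
\end{remark}

\begin{remark}
  Lemma~\ref{lem:Extension} with $W = \{0\}$ gives $q(z) = \max_{p \in \ext P} \<p,z>$ for all $z$.
  As in~\cite{AGH18}, one can insert this into the identity $f(x) = \min_y \{ q(x-y) + f(y) \}$,
  which restates nonexpansiveness. This gives the representation of nonexpansive functions that need
  not be homogeneous~\cite[Th.~3.4]{AGH18}, again without compactness.
\end{remark}

\section{Application to payment-free Shapley operators}

For completeness, we recall how the theorem leads back to games, following~\cite[Cor.~4.3]{AGH18}.
Let $e = (1,\dots,1) \in \R^n$, and let $\Delta_n$ be the set of stochastic vectors of $\R^n$.

\begin{corollary}
  Let $F : \R^n \to \R^n$ be order-preserving and positively homogeneous, with
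  $F(x+te) = F(x) + te$ for all $x \in \R^n$ and $t \in \R$. Then~\eqref{eq:Shapley} holds with
  \[
    A_i = \{ a \in \R^n \mid F_i(a) = 0 \} \enspace , \qquad
    B_{i,a} = \ext \{ b \in \Delta_n \mid \<b,a> \leq 0 \} \enspace .
  \]
  Each set $B_{i,a}$ is finite, and its elements have at most two positive coordinates.
\end{corollary}

\begin{proof}
  Take $q(x) = \max_j x_j$. Clearly $\Delta_n \subset P$, and testing on $\pm e$ and on the
  opposites of the basis vectors gives $P = \Delta_n$. From $x \leq y + q(x-y) e$, we get
  $F_i \in \cN$, so Theorem~\ref{thm:Main} applies to $f = F_i$. Replacing $y$ by
  $a = y - F_i(y) e \in A_i$ leaves $P_y$ unchanged, whence~\eqref{eq:Shapley}.

  The set $B_{i,a}$ is the vertex set of a polytope, so it is finite. If a point $b$ of this polytope
  has three positive coordinates, some nonzero vector $d$ supported on them satisfies
  $\<d,e> = \<d,a> = 0$. Then $b \pm \varepsilon d$ lie in the polytope for small $\varepsilon > 0$,
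  and $b$ is not extreme.
\end{proof}

\begin{thebibliography}{CFIL22}

\bibitem[AGH18]{AGH18}
M.~Akian, S.~Gaubert, and A.~Hochart, \emph{Minimax representation of nonexpansive functions and
application to zero-sum recursive games}, J. Convex Anal. \textbf{25} (2018), no.~1, 225--240.
Statements are numbered as in arXiv:1605.04518.

\bibitem[Cas00]{Cas00}
M.~Castellani, \emph{A dual representation for proper positively homogeneous functions},
J. Global Optim. \textbf{16} (2000), no.~4, 393--400.

\bibitem[CFIL22]{CFIL22}
M.~Chandrasekher, M.~Frick, R.~Iijima, and Y.~Le~Yaouanq, \emph{Dual-self representations of
ambiguity preferences}, Econometrica \textbf{90} (2022), no.~3, 1029--1061.

\bibitem[GT17]{GT17}
V.~V. Gorokhovik and M.~Trafimovich, \emph{Saddle representations of positively homogeneous
functions by linear functions}, 2017, arXiv:1710.06133.

\bibitem[JXZ20]{JXZ20}
G.~Jia, J.~Xia, and R.~Zhao, \emph{Monetary risk measures}, 2020, arXiv:2012.06751.

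\bibitem[Kol92]{Kol92}
V.~N. Kolokoltsov, \emph{On linear, additive, and homogeneous operators in idempotent analysis},
Idempotent analysis, Adv. Soviet Math., vol.~13, Amer. Math. Soc., Providence, RI, 1992, pp.~87--101.

\bibitem[LT83]{LT83}
H.~Luschgy and W.~Thomsen, \emph{Extreme points in the Hahn-Banach-Kantorovi\v{c} setting},
Pacific J. Math. \textbf{105} (1983), no.~2, 387--398.

\end{thebibliography}

\end{document}
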